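# Combining Rules, Conditional Probabilities and Bernstein's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic logic programs of Ngo and Haddawy, a sentence states a conditional probability, and a combining rule merges the sentences about an effect into one table. Inference is sound for the merged table. We determine how far this soundness can be extended to the sentences themselves. We consider a two-valued effect with finitely many causes and one complete table of sentences per cause, and we assume that the sentences can all be true. Error is the largest, over the causes, of the mean absolute deviation from the stated conditional probabilities. For a rule that sees only the sentences, the best possible worst-case error is 1/2, which is attained by ignoring them. For a rule that also sees the joint distribution of every $k$ causes, it is $(\beta+o(1))/k$, where $\beta=0.28016\ldots$ is Bernstein's constant. This improves the $O(1/\sqrt k)$ bound obtainable from boosting and is sharp in the leading constant. We also show that a deterministic rule needs $2^{\Omega(1/\varepsilon)}$ exact conjunctive queries about the causes to guarantee error $\varepsilon$. All the lower bounds are unconditional.

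## 1 Introduction

Probabilistic knowledge usually arrives in pieces. One source reports how often a burglary is accompanied by an alarm, and another does the same for a tornado. A Bayesian network [14] needs a single table for the alarm given both causes. Ngo and Haddawy [13] bridge this gap with *combining rules*, and similar devices appear in later relational languages [10, 11].

A sentence $Pr(A_0|A_1,\ldots,A_n)=\alpha$ is declared in [13, Definition 3] to mean that this conditional probability equals $\alpha$. The distribution induced by a program, however, is only required to satisfy the *combined* sentences [13, Definition 15]. The soundness theorems of that paper refer to this distribution. A sound procedure may therefore contradict the program when it is asked about one of the program's own sentences. Since a combining rule is allowed to be any algorithm, it is natural to look for one that avoids this.

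A rule that is given the whole distribution of the causes can solve linear constraints for a suitable table, whenever one exists. But the attraction of a combining rule is its modularity: it needs little knowledge of the rest of the program. We measure this knowledge by the *order* of the rule. A rule of order $k$ sees the sentences about the effect and the joint distribution of every $k$ causes. The self-contained rules of [13] have order zero. The best general bound we know of follows from the regularity lemma of Trevisan, Tulsiani and Vadhan [17], and gives error $O(1/\sqrt k)$ at order $k$.

This paper has two aims. The first is to find the best error at each order. For a two-valued effect whose sentences are satisfiable, we show that the best worst-case error $\varepsilon_k$ obeys

$$\varepsilon_0=\tfrac12,\qquad \lim_{k\to\infty}k\,\varepsilon_k=\beta=0.28016\ldots$$

The lower bound in the limit holds even when the causes are binary and form a naive Bayes model. The second aim is to test how much this depends on our choice of model. We let a deterministic rule ask adaptive conjunctive queries of any length, and prove an exponential lower bound on their number. We also show that the rate remains $\Theta(1/k)$ for an effect with any fixed number of values.

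## 2 Programs and Combining Rules

We write $E$ for expectation and identify ground atoms with statements $X=v$ about finite-valued random variables. Except in Section 7.2, the *effect* $A$ takes the values $1$ (yes) and $-1$ (no).

### 2.1 The Error of a Combined Table

**Definition 1** An **instance** $(\alpha,\nu)$ consists of finitely many finite-valued **causes** $X_j$, their joint distribution $\nu$, and the sentences

$$Pr(A=1\mid X_j=v)=\alpha_j(v),\qquad Pr(A=-1\mid X_j=v)=1-\alpha_j(v)$$

for every cause $X_j$ and each of its values $v$.

The distribution $\nu$ is supplied by the rest of the program, which may use auxiliary variables. Every $\nu$ can be written with one complete table per variable, so that nothing needs to be combined there.

The maximal coherent sets of sentences about $A=1$ correspond to the assignments $x$ to all the causes. A self-contained combining rule that yields a complete and consistent specification therefore produces a **table** $f$, with $f(x)\in[0,1]$. The induced distribution draws $X$ from $\nu$ and sets $A=1$ with probability $f(X)$.

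**Definition 2** The **error** of a table $f$ on an instance is

$$err(f)=\max_j\sum_v Pr(X_j=v)\,\bigl|Pr(A=1\mid X_j=v)-\alpha_j(v)\bigr|,$$

where $Pr$ is the induced distribution and values of probability zero contribute nothing. We write $opt$ for the least error of any table. The instance is **satisfiable** if $opt=0$.

The error is an average, so our lower bounds also apply to the largest deviation in a single sentence. We will use the equivalent form

$$err(f)=\max_{j,h}\;E\bigl[(f(X)-\alpha_j(X_j))\,h(X_j)\bigr],\tag{1}$$

where $h$ ranges over the functions from the values of $X_j$ to $\{-1,1\}$.

**Example 1** Let burglary and tornado be independent, each with probability .5. For each of them, let the sentences give the alarm probability .7 when the cause is present and .3 when it is absent. The table with entries .9, .5 and .1 for two, one and no causes present satisfies every sentence. Noisy-OR, applied to the stated numbers, has entries .91, .79 and .51. It returns $Pr(\text{alarm}\mid\text{no burglary})=.65$ and has error .25. Averaging has error .1.

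Noisy-OR is often used with parameters that denote causal strengths. Our subject is the reading of [13], in which the parameters are conditional probabilities.

### 2.2 The Order of a Rule

**Definition 3** A **rule of order $k$** maps the sentences $\alpha$, together with the marginals of $\nu$ on all sets of at most $k$ causes, to a table. We let $\varepsilon_k$ be the infimum, over these rules, of the supremum of their error on satisfiable instances.

The sequence $\varepsilon_k$ is nonincreasing. Our lower bounds place no computational restriction on a rule. Since $err$ is convex in $f$, they also bound the expected error of a randomized rule of the same order.

## 3 Rules That See Only the Sentences

**Example 2** Keep the sentences of Example 1, but suppose that burglary and tornado always occur together. This instance is also satisfiable. An exact table must have entry .7 when both causes are present and .3 when neither is. To be exact in Example 1 as well, its entry for a tornado alone would have to be .7 by the tornado sentences and .3 by the burglary sentences. So no rule of order zero is exact on both instances.

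With more causes, the conflict becomes as large as it can be.

**Theorem 1** *For every $n\ge3$ there is a set of sentences on $n$ three-valued causes such that every table has error at least $\frac12-\frac{3}{2\sqrt n}$ on some satisfiable instance with these sentences. Consequently $\varepsilon_0=1/2$.*

*Proof.* The constant table $1/2$ has error at most $1/2$, so it suffices to prove the first statement. Put

$$p=n^{-1/2},\qquad \eta'=\frac1{p(n-2)+2},\qquad \eta=(1-p)\eta'.$$

Then $\eta\le 1/(pn)=p$. Each cause takes values in $\{-1,0,1\}$, and

$$\alpha_j(1)=1-\eta,\qquad\alpha_j(0)=1/2,\qquad\alpha_j(-1)=\eta.$$

For each index $i$ we define a joint distribution of the causes and the effect. Draw a fair sign $u$.

* With probability $p$, set $A$ and all the causes to $u$.
* Otherwise choose $j\ne i$ uniformly. Set $X_i=u$, $X_j=-u$, and the other causes to $0$. Set $A=-u$ with probability $\eta'$, and $A=u$ otherwise.

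Let $\nu_i$ be the marginal on the causes. The cause $X_i$ is never zero, and it differs from $A$ with probability $\eta$. For $j\ne i$,

$$Pr(X_j=-A\mid X_j\neq0)=\frac{(1-p)(1-\eta')}{p(n-2)+1}=\eta .$$

The joint distribution is invariant under changing all signs. Hence every sentence holds, and $(\alpha,\nu_i)$ is satisfiable.

Let $f$ be any table and put $F=2f-1$. By (1), its error under $\nu_i$ is at least

$$\tfrac12\bigl(1-2\eta-E_{\nu_i}[FX_i]\bigr).$$

Average $E_{\nu_i}[FX_i]$ over $i$. The first case of the construction contributes at most $p$. In the second case, the choices $(i,j,u)$ and $(j,i,-u)$ produce the same assignment, and their contributions cancel. For some $i$, the error is therefore at least $\frac12-\eta-\frac p2\ge\frac12-\frac{3p}2$. ∎

## 4 Rules That See Marginals

Let $B_k$ be the least uniform distance on $[-1,1]$ between $|x|$ and a polynomial of degree at most $k$. For example, $B_1=1/2$ and $B_2=1/8$. Bernstein [3] proved that $kB_k$ converges to a positive constant $\beta$. Its value is $0.280169\ldots$ [18].

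### 4.1 A Bounded Polynomial

The entries of a table must lie in $[0,1]$. The next lemma shows that the best approximation to $|x|$ can be adapted to this constraint.

**Lemma 1** *For every $k\ge1$ there is a polynomial $s_k$ of degree at most $k-1$ such that, for all $x\in[-1,1]$,*

$$|s_k(x)|\le1\qquad\text{and}\qquad |x|-x\,s_k(x)\le2B_k .$$

*Proof.* For $k=1$, take $s_1=0$. Otherwise let $m=\lfloor k/2\rfloor$ and $B=B_k$. The best approximation $p$ is even and has degree at most $2m$. By Chebyshev's alternation theorem [5], applied in the variable $x^2$, the function $e(x)=x-p(x)$ takes the values $\pm B$ alternately at $m+2$ points of $[0,1]$.

The polynomial $e'=1-p'$ has at most $m+1$ nonzero terms. By Descartes' rule of signs, it has at most $m$ positive zeros. The alternation points must therefore be $0<x_1<\cdots<x_m<1$, and the $x_i$ are all the positive zeros of $e'$. Since $e'(0)=1$, we get $e(0)=-B$ and $e(x_1)=B$.

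The polynomial $e''$ is nonzero and has at most $m$ terms, so it has at most $m-1$ positive zeros. Rolle's theorem places $m-1$ zeros between $x_1$ and $x_m$. Thus $e'$ falls monotonically from $1$ to $0$ on $[0,x_1]$, and $p'\ge0$ there.

Put $q=p-B$. Then $q(0)=0$, and $0\le x-q(x)\le2B$ on $[0,1]$. On $[0,x_1]$ we have $q\ge0$, because $q$ is nondecreasing. For $x_1\le x\le 1$ we have

$$q(x)\ge x-2B\ge x_1-2B=q(x_1)\ge0 .$$

Hence $0\le q(x)\le x$ on $[0,1]$. The odd polynomial $s_k(x)=q(x)/x$ has both required properties. ∎

### 4.2 The Combining Rule

**Definition 4** For $k\ge1$, let $\mathcal F_k$ be the set of tables that are sums of real-valued functions, each depending on at most $k-1$ causes. The **polynomial rule of order $k$** returns a table of least error in $\mathcal F_k$.

For $f\in\mathcal F_k$, each expectation in (1) is a sum of expectations involving at most $k$ causes. So the rule does have order $k$. It can be carried out by a linear program whose size is polynomial in the size of the table. The error of its output is unaffected by any change to the rest of the program that preserves the marginals on $k$ causes.

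**Theorem 2** *On every instance, the polynomial rule of order $k$ has error at most $opt+B_k$. In particular, $\varepsilon_k\le B_k$.*

*Proof.* Write $L(f,t)$ for the expectation in (1), where $t=(j,h)$. For a probability distribution $\lambda$ on these pairs, let $L(f,\lambda)=\sum_t\lambda_tL(f,t)$. The set $\mathcal F_k$ is a polytope and $L$ is affine in each argument. The minimax theorem gives

$$\min_{f\in\mathcal F_k}err(f)=\max_\lambda\min_{f\in\mathcal F_k}L(f,\lambda).$$

Fix $\lambda$, and put $g(x)=\sum_{(j,h)}\lambda_{(j,h)}h(x_j)$, so that $|g|\le1$. By Lemma 1, the function

$$f_\lambda=\frac{1-s_k(g)}2$$

takes values in $[0,1]$. Expanding the powers of $g$ shows that $f_\lambda\in\mathcal F_k$.

Let $f^*$ be a table with error $opt$. Pointwise, $f^*g\ge\min(g,0)=(g-|g|)/2$. Therefore

$$L(f_\lambda,\lambda)-L(f^*,\lambda)=E[(f_\lambda-f^*)g]\le\tfrac12E\bigl[|g|-g\,s_k(g)\bigr]\le B_k .$$

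Since $L(f^*,\lambda)\le opt$, the result follows. ∎

**Example 3** Pairwise marginals suffice for error $1/8$ on every satisfiable instance, however many causes it has. In Example 1 the exact table is a sum of functions of single causes, so the rule of order two makes no error.

## 5 The Lower Bound

A general rule need not return a polynomial, and it may exploit the promise that the sentences are satisfiable. We show that neither freedom improves the leading term. The construction adds one cause that the sentences declare to be irrelevant. Keeping this cause irrelevant forces a table to behave like a polynomial in the other causes.

### 5.1 Witnesses

**Definition 5** A **$k$-witness** is a finitely supported real function $\sigma$ on $[-1,1]$ such that $\sigma(-x)=\sigma(x)$ and

$$\sum_x|\sigma(x)|\le2,\qquad \sum_x\sigma(x)x^r=0\quad(0\le r\le k),\qquad \Delta:=\sum_x\sigma(x)|x|>0 .$$

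We call $\Delta$ its **gap** and $\kappa=\sum_x|\sigma(x)||x|$ its **spread**.

The following duality is classical; compare [4, Lemma 1].

**Lemma 2** *For $0<\gamma<2B_k$ there is a $k$-witness with rational support and values whose gap is at least $2B_k-\gamma$.*

*Proof.* On a finite symmetric grid of rationals, maximize the gap subject to the norm and moment constraints. By linear programming duality, the optimum is twice the error of best degree-$k$ approximation to $|x|$ on the grid. This error tends to $B_k$ as the mesh tends to zero [5]. Take a rational optimal solution on a sufficiently fine grid, and average it with its reflection. ∎

### 5.2 Two Instances with the Same Sentences

Fix $k\ge1$, a $k$-witness $\sigma$, and integers $\Lambda,n\ge1$. Write $\sigma^+=\max(\sigma,0)$. Define a symmetric probability distribution $\pi$ by

$$Z\,\pi(x)=\sigma^+(x)+\Lambda|x||\sigma(x)|+\Lambda\Delta\,\mathbf 1[x=0],$$

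where $Z$ is the normalizing constant. The support of $\pi$ contains that of $\sigma$. Since $\sum\sigma=0$, we have $\sum\sigma^+\le1$. Also $\Delta\le\kappa$, so

$$Z\le1+2\Lambda\kappa .$$

On the support of $\pi$, put

$$\delta(x)=\frac{\Lambda x\sigma(x)}{Z\pi(x)} .$$

Then $|\delta|\le1$ and $\delta(0)=0$. Let $\theta$ have distribution $\pi$. For every function $\varphi$,

$$E[\delta(\theta)\varphi(\theta)]=\frac\Lambda Z\sum_x\sigma(x)\,x\,\varphi(x).\tag{2}$$

In particular,

$$E[\delta(\theta)\theta^r]=0\quad(0\le r<k),\qquad E[\delta(\theta)\operatorname{sgn}\theta]=\frac{\Lambda\Delta}Z\le\pi(0).\tag{3}$$

Let $X_1,\ldots,X_n$ be signs that, given $\theta$, are independent with mean $\theta$. Let $G$ be an event independent of $\theta$, with probability $w$. It may depend on the $X_j$. Until Section 6, $G$ will be the sure event.

For $u\in\{-1,0,1\}$, add a sign $X_0$ whose conditional mean, given $\theta$, $\mathbf 1_G$ and $X_1,\ldots,X_n$, is

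$$u\,\delta(\theta)\,\mathbf 1_G .$$

Let $\nu_u$ be the distribution of $X_0,\ldots,X_n$. With $c=E|\theta|$, the sentences are

$$\alpha_0(v)=\tfrac12,\qquad\alpha_j(v)=\frac{1+cv}2\quad(1\le j\le n).$$

**Lemma 3** *Each instance $(\alpha,\nu_u)$ is satisfiable. If one table has error at most $\varepsilon$ under both $\nu_1$ and $\nu_{-1}$, then*

$$\Delta\le(1+2\Lambda\kappa)\Bigl(2\varepsilon+n^{-1/2}+\frac{2\varepsilon+1-w}{\Lambda}\Bigr).\tag{4}$$

*Proof.* All the causes have mean zero, by the symmetry of $\pi$ and by (3). Put

$$\rho=\frac{w\Lambda\Delta}{Z\pi(0)},$$

which lies in $[0,1]$ by (3). When $\theta\ne0$, set $A=\operatorname{sgn}\theta$. When $\theta=0$, let $A$ be a sign with conditional mean $-u\rho X_0$ given all the other variables.

Given $\theta=0$, the cause $X_0$ is a fair sign independent of the other causes. Hence $E[A]=0$ and $E[AX_j]=c$ for $j\ge1$. Moreover,

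$$E[AX_0]=uw\frac{\Lambda\Delta}Z-u\rho\,\pi(0)=0 .$$

For signs of mean zero, $Pr(A=1\mid X_j=v)=(1+vE[AX_j])/2$. So all the sentences hold, and the table $Pr(A=1\mid X=x)$ has error zero.

Now let $f$ have error at most $\varepsilon$ under $\nu_1$ and $\nu_{-1}$, and put $F=2f-1$. Taking $h(v)=\pm v$ in (1) gives, for $u=\pm1$,

$$|E_{\nu_u}[FX_0]|\le2\varepsilon,\qquad E_{\nu_u}[FX_j]\ge c-2\varepsilon\quad(j\ge1).\tag{5}$$

Write $F=F_0+X_0F_1$, where $F_0$ and $F_1$ depend only on $X_1,\ldots,X_n$. Then $|F_0|\le1$. Put $\varphi(\theta)=E[F_0\mid\theta]$.

We have

$$E_{\nu_u}[FX_0]=E[F_1]+uE[\delta(\theta)\mathbf 1_GF_0].$$

Subtracting the two cases and using (5) gives $|E[\delta(\theta)\mathbf 1_GF_0]|\le2\varepsilon$. Since $|\delta(\theta)F_0|\le1$,

$$E[\delta(\theta)\varphi(\theta)]\le2\varepsilon+1-w .\tag{6}$$

Averaging the second inequality of (5) over $u=\pm1$ gives $E[F_0X_j]\ge c-2\varepsilon$. The average $\bar X$ of $X_1,\ldots,X_n$ satisfies $E|\bar X-\theta|\le n^{-1/2}$. Averaging over $j$ therefore gives

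$$E\bigl[|\theta|-\theta\varphi(\theta)\bigr]\le2\varepsilon+n^{-1/2}.\tag{7}$$

Finally, $|x|-x\varphi(x)\ge0$ and $\sigma\le Z\pi$. Using (2),

$$
\begin{aligned}
\Delta&=\sum_x\sigma(x)\bigl(|x|-x\varphi(x)\bigr)+\sum_x\sigma(x)\,x\,\varphi(x)\\
&\le Z\,E\bigl[|\theta|-\theta\varphi(\theta)\bigr]+\frac Z\Lambda E[\delta(\theta)\varphi(\theta)] .
\end{aligned}
$$

Substituting (6), (7) and the bound on $Z$ proves (4). ∎

### 5.3 The Sharp Constant

**Theorem 3** *As $k\to\infty$, every rule of order $k$ has error at least $(\beta-o(1))/k$ on some satisfiable instance with $k^3+1$ binary causes. The instance can be taken to have rational probabilities and causes that are independent given one auxiliary variable. Consequently,*

$$\lim_{k\to\infty}k\,\varepsilon_k=\beta .$$

*Proof.* Take $G$ to be the sure event and $n=k^3$. The causes are then independent given $\theta$.

The distribution of a set of signs is determined by the expectations of its subproducts. A product that omits $X_0$ has the same expectation for every $u$. The product of $X_0$ and $r<k$ other causes has expectation $uE[\delta(\theta)\theta^r]=0$, by (3). Thus $\nu_1$ and $\nu_{-1}$ agree on every $k$ causes, and a rule of order $k$ returns the same table for both. The larger of its two errors, $\varepsilon$, satisfies (4) with $w=1$.

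It remains to find a witness with nearly optimal gap and small spread. Fix $\Lambda$, and put $D=\Lambda^4$ and $K=k+2D$. For large $k$, Lemma 2 gives a rational $K$-witness $\sigma_0$ with gap at least $2B_K-k^{-2}$. Set

$$\sigma(x)=(1-x^2)^D\sigma_0(x).$$

This function is symmetric, has $\sum|\sigma|\le2$, and annihilates polynomials of degree at most $k$. Since

$$|x|(1-x^2)^D\le|x|e^{-Dx^2}\le\frac1{2\sqrt D},$$

its spread is at most $\Lambda^{-2}$.

The gaps of $\sigma_0$ and $\sigma$ differ by $\sum_x\sigma_0(x)\psi(x)$, where

$$\psi(x)=|x|\bigl(1-(1-x^2)^D\bigr).$$

The function $\psi$ is $|x|^3$ times a polynomial, so it is twice continuously differentiable. By Jackson's theorem [5], it lies within $C_\Lambda K^{-2}$ of a polynomial of degree at most $K$, uniformly on $[-1,1]$. Since $\sigma_0$ annihilates that polynomial,

$$\Delta\ge2B_K-k^{-2}-2C_\Lambda K^{-2}=\frac{2\beta-o(1)}k .$$

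In particular, $\sigma$ is a $k$-witness for large $k$. Inequality (4) now yields

$$\varepsilon\ge\frac1k\left(\frac{\beta}{(1+1/\Lambda)(1+2/\Lambda)}-o(1)\right).$$

As $\Lambda$ was arbitrary, the lower bound follows. Theorem 2 supplies the matching upper bound. ∎

Since $\varepsilon_k$ is nonincreasing, it is positive for every $k$. No rule of finite order is exact on all satisfiable instances.

## 6 Rules That Call the Proof Procedure

The p-SLD procedure of [13] can evaluate a conjunction of any length. A combining rule could use it as a subroutine.

**Definition 6** A **querying rule** is a deterministic procedure that receives the sentences, adaptively asks for the exact probabilities of conjunctions of atoms about the causes, and returns a table.

**Theorem 4** *For all sufficiently large $k$, a querying rule that asks at most $(5/4)^k$ queries on instances with $k^3+1$ binary causes has error greater than $1/(50k)$ on one such instance that is satisfiable.*

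*Proof.* Take a $k$-witness with gap at least $2B_k-k^{-2}$, and move each support point $x$ to $x/2$. The result is a $k$-witness supported in $[-1/2,1/2]$, with $\Delta\ge B_k-k^{-2}$ and $\kappa\le1$. Apply the construction of Section 5.2 with $\Lambda=1$ and $n=k^3$.

We generate $X_1,\ldots,X_n$ as follows. Independently of $\theta$ and of each other, let the variables $R_j$ take the values $*$, $1$ and $-1$ with probabilities $1/2$, $1/4$ and $1/4$. If $R_j\ne*$, set $X_j=R_j$. Otherwise draw $X_j$ with mean $2\theta$, independently of the other draws. Given $\theta$, the $X_j$ are independent with mean $\theta$, as required.

Neither $\alpha$ nor $\nu_0$ depends on $G$. Run the rule on $(\alpha,\nu_0)$ and record its queries. We may disregard contradictory conjunctions, whose probability is always zero. Call a query *long* if it mentions at least $k$ of $X_1,\ldots,X_n$.

Let $G$ be the event that every recorded long query contains an atom $X_j=v$ with $R_j=-v$. This event depends only on $R=(R_1,\ldots,R_n)$. A union bound gives

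$$1-w\le(5/4)^k(3/4)^k=(15/16)^k .$$

We claim that each recorded query has the same answer under $\nu_u$ as under $\nu_0$. This is immediate if it omits $X_0$. Otherwise write it as $C\wedge(X_0=v)$. The difference between the answers is

$$\frac{uv}2\,E\bigl[\delta(\theta)\,\mathbf 1_G\,Pr(C\mid\theta,R)\bigr].$$

Fix a value of $R$ for which $G$ holds. If the query is long, then $Pr(C\mid\theta,R)=0$. If it is not long, this probability is a polynomial in $\theta$ of degree less than $k$. Since $R$ is independent of $\theta$, the difference vanishes by (3).

The rule therefore follows the same computation on $\nu_1$ and $\nu_{-1}$. By Lemma 3, the larger of its two errors satisfies

$$B_k-k^{-2}\le3\bigl(4\varepsilon+k^{-3/2}+(15/16)^k\bigr).$$

Thus $\varepsilon\ge(\beta/12-o(1))/k$, and $\beta/12>1/50$. ∎

The exponent is optimal up to a logarithmic factor. For large $k$, the polynomial rule of order $15k$ has error below $1/(50k)$ on these instances, and it needs only $2^{O(k\log k)}$ queries. Theorem 4 does not cover randomized rules, which can use long queries to sample from $\nu$.

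## 7 Filtering and Many-Valued Effects

### 7.1 Filtering

A combining rule in [13] may discard some of the causes. The following standard sampling argument shows that the accuracy of Theorem 2 can require retaining $\Omega(k^2)$ of them. In particular, it cannot be obtained by selecting $k$ causes and fitting a table to them.

**Proposition 1** *For every $r\ge1$ there is a satisfiable instance on which every table depending on at most $r$ causes has error at least $1/(8\sqrt r)$.*

*Proof.* Put $t=1/(2\sqrt r)$. Let $A$ be a fair sign. Given $A$, let $X_1,\ldots,X_{r+1}$ be independent signs with mean $tA$. The sentences $\alpha_j(v)=(1+tv)/2$ hold in this distribution.

Suppose $F=2f-1$ does not depend on $X_j$. Then $E[FX_j]=tE[FA]$. The quantity $E[FA]$ is at most the total variation distance between the distributions of the other $r$ causes given $A=1$ and given $A=-1$. Their Hellinger affinity is $(1-t^2)^{r/2}$, so this distance is at most

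$$\sqrt{1-(1-t^2)^r}\le t\sqrt r=\tfrac12 .$$

By (1), $err(f)\ge(t-E[FX_j])/2\ge t/4$. ∎

### 7.2 Many-Valued Effects

Suppose that $A$ has $d\ge2$ values, so that $f(x)$ and $\alpha_j(v)$ are probability vectors. Replace the absolute difference in Definition 2 by total variation distance. For $d=2$ this changes nothing.

**Proposition 2** *For $k\ge1$ there is a rule of order $k$ with error at most*

$$opt+\lceil\log_2d\rceil\,B_{\lceil k/(d-1)\rceil}.$$

*For each fixed $d$, the best worst-case error on satisfiable instances is $\Theta(1/k)$.*

*Proof.* The error is now the maximum of

$$E\sum_a\bigl(f_a(X)-\alpha_j(X_j)_a\bigr)h(X_j,a)$$

over $j$ and functions $h$ with values in $\{0,1\}$. Let the rule minimize it over the tables whose coordinates all belong to $\mathcal F_k$. A mixture of pairs $(j,h)$ gives scores $g_a(x)\in[0,1]$, each a sum of functions of single causes. As in Theorem 2, it suffices to find such a table with

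$$\sum_af_ag_a\le\min_ag_a+\lceil\log_2d\rceil B_r,\qquad r=\lceil k/(d-1)\rceil .$$

Hold a knockout tournament of depth $\lceil\log_2d\rceil$ among the values. In each match, $a$ beats $b$ with probability $(1-s_r(g_a-g_b))/2$, using fresh randomness. By Lemma 1, the winner's expected score is at most $\min(g_a,g_b)+B_r$. The expectation of a minimum is at most the minimum of the expectations, so each level adds at most $B_r$.

Let $f_a$ be the probability that $a$ wins the tournament. There are $d-1$ matches, so $f_a$ is a polynomial in the scores of degree at most $(d-1)(r-1)\le k-1$. This proves the upper bound.

For the lower bound, add $d-2$ values of probability zero to the instances of Theorem 3. Merging these values into $-1$ cannot increase the error of a table, so that theorem applies. ∎

We have not determined the leading constant for $d>2$, or the exact value of $\varepsilon_k$ for any $k\ge1$.

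## 8 Related Work

Our error is known in machine learning as multiaccuracy error [9], here with respect to the functions of single causes. The closest upper bound is the regularity lemma of Trevisan, Tulsiani and Vadhan [17]. Its boosting proof builds a predictor of error $\varepsilon$ from $O(1/\varepsilon^2)$ test functions, which in our setting gives a rule of order $O(1/\varepsilon^2)$. Theorems 2 and 3 show that the required order is $(\beta+o(1))/\varepsilon$.

Combining a minimax argument with a polynomial approximation is a method from the proofs of the dense model theorem by Gowers [8] and by Reingold, Trevisan, Tulsiani and Vadhan [15]. Theorem 2 follows that method, with Lemma 1 providing the sharp constant. Moment-matching measures for $|x|$ are used in statistical estimation by Lepski, Nemirovski and Spokoiny [12] and by Cai and Low [4], whose sharp minimax risk also involves $\beta$. We take our witnesses from that tradition. The new step is Lemma 3, which turns a witness into two instances satisfying the same sentences exactly, and loses only a factor tending to one. The removal of long queries in Theorem 4 adapts the random restrictions used in proof complexity [2].

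Arieli, Babichenko and Smorodinsky [1] study the aggregation of forecasts under an unknown information structure. They show that in general nothing improves on the forecast $1/2$. Their criterion is squared-loss regret against an observer who knows the structure and all the signals. That result does not imply Theorem 1, since the constant table has error zero on their example. Our proof does share an idea with their lower bound for ordered experts, namely concealing which source is the informed one.

Wald and Globerson [19] bound conditional probabilities over all distributions with given low-order marginals. Tammet, Järv and Draheim [16] match familiar pooling rules to the situations in which they are appropriate. Gopalan, Nisan and Roughgarden [7] prove that membership in the Chow parameters polytope is #P-hard to decide, which amounts to deciding satisfiability for independent fair binary causes. Combining causes through a noisy-OR model with its own parameters is treated in [6, 14]. The obstacle identified here is lack of information about the causes, and it remains when computation is unlimited and the sentences are known to be satisfiable.
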